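# A Staircase Law for Local Higher-Order Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph with a large ℓth-order clustering coefficient has a node neighborhood with small ℓ-clique conductance, provided that no neighborhood holds more than half of the clique volume. If the coefficient is at least $c$, the best known bound is $1-c$. Here we determine, under the same volume assumption, how far this guarantee can be improved when the cluster may be any subset of a neighborhood. As ℓ grows, the optimal guarantee converges to the staircase $1-1/\lfloor 1/c\rfloor$. We find its distance from the staircase for every ℓ and $c$, up to factors depending only on $\lfloor 1/c\rfloor$. In particular, each fixed $c>1/2$ forces a local cluster of conductance $O(1/\ell)$, whereas $c=1/2$ guarantees nothing below $1/2$. Our lower bounds hold for all sets containing at most a small constant fraction of the nodes. We also show that $1-c$ is the optimal guarantee for every $c$ if and only if $\ell\le5$.

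## 1 INTRODUCTION

Local clustering methods look for a small set of nodes that is well separated from the rest of a graph. Their guarantees usually assume that such a set exists. One way to justify this assumption is through the clustering coefficient: if most wedges close, then some neighborhood must have a small boundary [7].

Yin, Benson, Leskovec, and Gleich [13] extended this principle to clique motifs and used it to choose seeds for their motif-based PageRank method, MAPPR. Suppose that the ℓth-order clustering coefficient is at least $c$ and that no neighborhood has more than half of the ℓ-clique volume. Their Theorem 4.4 gives a neighborhood with ℓ-clique conductance at most

$$\frac{1-c}{1-c+\left[c/(1+\sqrt{1-c})\right]^2}.\tag{1}$$

Later work on closure coefficients [12] yields the better bound $1-c$. Neither bound depends on ℓ, and both concern whole neighborhoods. They leave open how good a local cluster the coefficient actually forces.

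**Present work: The optimal local guarantee.** We keep the volume assumption and let the cluster be any subset of a neighborhood. Let $\psi_\ell(c)$ be the best conductance bound valid for all such graphs with coefficient at least $c$. Our main result (Theorem 4.1) implies that

$$\lim_{\ell\to\infty}\psi_\ell(c)=1-\frac1{\lfloor 1/c\rfloor}.$$

Thus, for large cliques, raising the coefficient from $0.34$ to $0.5$ barely changes the guarantee. Raising it from $0.5$ to $0.51$ takes the guarantee from $1/2$ to nearly $0$. The error in the limit is zero when $1/c$ is an integer and $\Theta_c(1/\ell)$ otherwise.

**Table 1: Conductance guaranteed by a clustering coefficient of at least $c$.**

| $c$ | 1/3 | 0.4 | 0.5 | 0.6 |
|---|---|---|---|---|
| Bound (1) | 0.95 | 0.92 | 0.85 | 0.75 |
| $1-c$, optimal for $\ell\le5$ | 0.67 | 0.60 | 0.50 | 0.40 |
| Optimal as $\ell\to\infty$ | 0.67 | 0.50 | 0.50 | 0 |

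The upper bound comes from a greedy rule for trimming neighborhoods (Theorem 4.2). For the lower bound, we construct bounded-degree graphs in which every set with at most a small constant fraction of the nodes has large conductance (Theorem 4.5). These graphs limit every method that returns small clusters, however it is seeded.

The constant in our upper bound is large, so we treat small cliques separately. The bound $1-c$ cannot be improved for $\ell\le5$, which covers all the clique sizes in the experiments of [13]. For every $\ell\ge6$, it can be improved when $c<1$ is close enough to 1 (Theorem 5.1).

## 2 PRELIMINARIES

Graphs are finite, simple, and undirected. We fix $\ell\ge2$ and put $r=\ell-1$. A *clique* is an ℓ-clique unless another size is given. A node $v$ has degree $d_v$ and lies in $t_v$ cliques. Its neighborhood $N(v)$ includes $v$, and $H_v$ is the graph induced on $N(v)\setminus\{v\}$. The cliques containing $v$ correspond to the $r$-cliques of $H_v$.

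**Clique cut, volume, and conductance.** For $S\subseteq V$, let $\operatorname{cut}(S)$ count the cliques meeting both $S$ and $\bar S$, and let $\operatorname{vol}(S)=\sum_{v\in S}t_v$. The conductance [3] is

$$\phi(S)=\frac{\operatorname{cut}(S)}{\min(\operatorname{vol}(S),\operatorname{vol}(\bar S))}.$$

**Wedges and clustering coefficients.** A *flag* is a triple $(K,v,u)$, where $K$ is a clique, $v\in K$, and $u\in N(v)$. It is *full* if $K\subseteq N(u)$. The flags with $u\notin K$ are the ℓ-*wedges*, with center $v$. The clustering coefficient $C_\ell$ is the fraction of wedges that are full, and $C_\ell(v)$ is this fraction among the $t_v(d_v-r)$ wedges centered at $v$ [11].

**The optimal guarantee.** A graph is *admissible* if it has a wedge and $\operatorname{vol}(N(u))\le\operatorname{vol}(V)/2$ for every $u$. This is the assumption of [13]. Define

$$\Phi(G)=\min\{\phi(S): S\subseteq N(u)\text{ for some }u,\ \operatorname{vol}(S)>0\},$$

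$$\psi_\ell(c)=\sup\{\Phi(G): G\text{ admissible},\ C_\ell\ge c\}.$$

For $c\in(0,1]$ we always write

$$k=\lfloor1/c\rfloor,\qquad q=k+1,\qquad \beta=q-1/c\in(0,1].$$

Then $qc-1=\beta c$ and $1-kc=c(1-\beta)$.

**Two known estimates.** We need the proof of the bound $1-c$ in the following form. Draw a uniform flag and put $J=|K\cap N(u)|$. There are $\sum_u\operatorname{vol}(N(u))$ flags, and each pair $(K,u)$ occurs in $J$ of them. So an admissible graph satisfies

$$\Phi(G)\le\frac{\sum_u\operatorname{cut}(N(u))}{\sum_u\operatorname{vol}(N(u))}=\mathbb E\!\left[\frac{\mathbf 1_{J<\ell}}{J}\right]\le(1-C_\ell)\,\mathbb P[u\notin K]-\tfrac12\mathbb P[1<J<\ell].\tag{2}$$

In particular, $\psi_\ell(c)\le1-c$.

Next, for $t_v>0$, define $\rho_v=\big(t_v/\binom{d_v}{r}\big)^{1/r}\in(0,1]$. Whenever $C_\ell(v)$ is defined,

$$\rho_v\ge C_\ell(v).\tag{3}$$

This appears in the proof of [11, Proposition 1]. To check it, write $t_v=\binom xr$ with real $x\in[r,d_v]$. By Lovász's form of the Kruskal–Katona theorem [10], a graph with $\binom xr$ cliques of size $r$ has at most $\binom{x}{r+1}$ of size $r+1$. Hence $C_\ell(v)\le\frac{x-r}{d_v-r}\le\frac{x-i}{d_v-i}$ for $0\le i<r$. Multiplying over $i$ gives (3).

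## 3 RELATED WORK

Gleich and Seshadhri [7] proved the neighborhood bound $4(1-c)/(3-2c)$ for edges. Yin et al. [13] strengthened it and extended it to cliques. Yin, Benson, and Leskovec [12] then bounded the conductance of a neighborhood through the closure coefficient of its center. The bound $1-c$ is the averaged form of their result, and we do not claim it as new. We know of no earlier guarantee of this kind that improves with ℓ.

Gupta, Roughgarden, and Seshadhri [8] showed that a graph with constant $C_2$ has disjoint dense sets of radius two containing a constant fraction of its triangles. Their theorem does not give a sharp conductance bound. Searching a given set for a subset of smaller conductance goes back to Lang and Rao [9], and Chhabra, Faraj, and Schulz [4] use this approach for motifs. We ask what such a search is guaranteed to find inside neighborhoods.

Our proofs borrow three ideas. The greedy rule adapts Erdős's maximum-degree proof of Turán's theorem [5]. The construction uses random lifts [2] and the usual first-moment argument for their expansion. The analysis of $\ell\ge6$ uses the induced removal lemma [1].

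## 4 THE OPTIMAL CONDUCTANCE GUARANTEE

We first state the main result. Sections 4.1 and 4.2 prove its two halves.

**Theorem 4.1.** *For every $\ell\ge2$ and $c\in(0,1]$,*

$$\frac{\Delta}{3k^2}\ \le\ \psi_\ell(c)-\Big(1-\frac1k\Big)\ \le\ 10^4k^4\Delta,\qquad\text{where }\ \Delta=\min\Big\{1-\beta,\ \frac1{\beta\ell}\Big\}.$$

### 4.1 Trimming neighborhoods

Informally, a node with $C_\ell(v)>1/(k+1)$ has too many cliques to spread them over $k+1$ separate groups of neighbors. So there should be $k$ neighbors, which we call *pivots*, whose neighborhoods capture a sizable part of nearly every clique at $v$. We keep $v$ in the cluster around $u$ only if $u$ is one of its pivots. Repeating the choice with fresh pivots ensures that many nodes of a clique join the same clusters.

> **Algorithm 1: Pivots**
>
> **Input:** a node $v$ with $t_v>0$ and an integer $k$. **Output:** a set $Z_v$ of neighbors of $v$.
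>
> 1. Set $Z\leftarrow\emptyset$.
> 2. While $|Z|\le d_v/(2eq)$, perform the following *round*.
>    - Set $U_0\leftarrow V(H_v)$.
>    - For $i=1,\dots,k$, choose $u_i\in V(H_v)\setminus Z$ maximizing $|N(u_i)\cap U_{i-1}|$, and set $U_i\leftarrow U_{i-1}\setminus N(u_i)$.
>    - Add $u_1,\dots,u_k$ to $Z$. (They need not be distinct.)
> 3. Return $Z_v\leftarrow Z$.

> **Algorithm 2: Trim**
>
> **Input:** a seed $u$ and an integer $k$. **Output:** a subset of $N(u)$.
>
> 1. Set $T_u\leftarrow\{v\in N(u):t_v>0,\ u\in Z_v\}$.
> 2. Sort $T_u$ by decreasing $\rho_v$.
> 3. Return a nonempty prefix minimizing $\operatorname{cut}/\operatorname{vol}$, if there is one.

Algorithm 2 inspects only the subgraph induced by the nodes within distance two of $u$.

**Theorem 4.2.** *If $G$ is admissible and $C_\ell\ge c$, then for some seed Algorithm 2 returns a set $S$ with*

$$\phi(S)\le1-\frac1k+\frac{10^4k^4}{\beta\ell}.$$

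For the proof, sums over $v$ are restricted to nodes with $t_v>0$. Put

$$\gamma_v=\max\{0,\ln(q\rho_v)\},\qquad \theta=\frac{2k\ln q}{r},\qquad Q=\sum_vt_vd_v.$$

Our first lemma says that each round captures almost all the cliques at $v$.

**Lemma 4.3.** *Let $\gamma_v>0$, and fix a round of Algorithm 1. For all but at most $4qt_v/(\gamma_vr)$ cliques $K\ni v$, some pivot $u_i$ of this round satisfies $\theta\,|N(u_i)\cap K|\ge\gamma_v$.*

*Proof.* Write $d=d_v$ and $\gamma=\gamma_v$, and let $Z$ be the set at the start of the round. Give the nodes of $H_v$ the weights

$$\omega=\frac1q\sum_{i=0}^k\mathbf 1_{U_i}.$$

Then $1/q\le\omega\le1$, and $\omega=1$ on $U_k$. For every $w\in V(H_v)\setminus Z$, the greedy choice gives

$$\sum_{x\in N(w)\cap U_0}\omega(x)=\frac1q\sum_{i=0}^k|N(w)\cap U_i|\le\frac1q\Big(\sum_{i=0}^{k-1}|U_i\setminus U_{i+1}|+|U_k|\Big)=\frac dq.\tag{4}$$

Sample nodes $x_1,\dots,x_r$ of $H_v$ uniformly without replacement. Let $Y=\prod_i\omega(x_i)$ if they form an $r$-clique, and $Y=0$ otherwise.

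The probability that $x_j$ is the first sample outside $Z$ is at most $(2eq)^{1-j}$. Condition on such values of $x_1,\dots,x_j$. Then $Y\le\prod_{i>j}\omega(x_i)\mathbf 1_{x_i\in N(x_j)}$. By Maclaurin's inequality [6], the expected product of $m$ nonnegative numbers sampled without replacement is at most the $m$th power of the population mean. For $j<r$, (4) therefore bounds the conditional expectation of $Y$ by

$$\Big(\frac{d}{q(d-j)}\Big)^{r-j}\le e^jq^{j-r},$$

where we used $r\le d$. The bound $e^jq^{j-r}$ is trivial for $j=r$. Adding the case in which all samples lie in $Z$, we get

$$\mathbb E[Y]\le(2eq)^{-r}+\sum_{j=1}^r2^{1-j}e\,q^{1-r}\le2e\,q^{1-r}.$$

Hence, summing over the $r$-cliques $B$ of $H_v$,

$$\sum_B\prod_{x\in B}\omega(x)\le2e\,q^{1-r}\binom dr=2eq\,e^{-\gamma r}t_v.$$

If $|B\setminus U_k|\le\gamma r/(2\ln q)$, then $B$ contributes at least $e^{-\gamma r/2}$ to this sum. So there are at most $2eq\,e^{-\gamma r/2}t_v\le4qt_v/(\gamma r)$ such sets $B$. Every other $B$ has more than $\gamma r/(2\ln q)$ nodes in $\bigcup_iN(u_i)$, and hence at least $\gamma/\theta$ nodes in a single $N(u_i)$. □

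The second lemma uses the global coefficient to show that $\gamma_v$ is large on average.

**Lemma 4.4.** *If $C_\ell\ge c$, then $\displaystyle\sum_vt_vd_v\gamma_v\ge\frac{\beta c\ln q}{13k}\,Q$.*

*Proof.* Put $\Gamma=\sum_vt_vd_v(q\rho_v-1)_+$. Concavity gives $\ln y\ge(y-1)(\ln q)/k$ on $[1,q]$, so it suffices to prove $\Gamma\ge\beta cQ/13$.

Let $D_v=d_v-r$. By (3),

$$\Gamma\ge\sum_{v:D_v>0}t_vD_v\,(qC_\ell(v)-1)=(qC_\ell-1)\sum_vt_vD_v\ge\beta c\sum_vt_vD_v.$$

Thus the nodes with $D_v>d_v/10$ contribute at most $10\Gamma/(\beta c)$ to $Q$. Every other node has $d_v\le10r/9$, and so

$$\binom{d_v}{r}=\binom{d_v}{D_v}\le(10e)^{d_v/10}\le(10e)^{r/9}\le(3/2)^r.$$

For these nodes $\rho_v\ge2/3$ and $q\rho_v-1\ge1/3$, so they contribute at most $3\Gamma$. Since $\beta c\le1$, we obtain $Q\le13\Gamma/(\beta c)$. □

*Proof of Theorem 4.2.* For $\tau>0$, the set $S_{u,\tau}=\{v\in T_u:\gamma_v>\tau\}$ is a prefix in Algorithm 2. Put

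$$\mathcal V=\sum_u\int_0^\infty\operatorname{vol}(S_{u,\tau})\,d\tau,\qquad \mathcal C=\sum_u\int_0^\infty\operatorname{cut}(S_{u,\tau})\,d\tau.$$

Since $|Z_v|>d_v/(2eq)$, Lemma 4.4 gives

$$\mathcal V=\sum_vt_v\gamma_v|Z_v|\ge\frac{\beta c\ln q}{26eqk}\,Q>0.\tag{5}$$

Give weight $\gamma_v$ to each flag $(K,v,u)$ with $u\in Z_v$. The total weight is $\mathcal V$. Call such a flag *absorbed* if $\gamma_v\le\theta|N(u)\cap K|$, and let $\mathcal A$ be the total absorbed weight.

Algorithm 1 performs $m_v$ rounds, where $|Z_v|/k\le m_v\le d_v$. Different rounds use disjoint sets of pivots. By Lemma 4.3,

$$\mathcal A\ge\sum_vm_vt_v\Big(\gamma_v-\frac{4q}r\Big)\ge\frac{\mathcal V}k-\frac{4qQ}r.$$

A clique can be cut by $S_{u,\tau}$ only if it meets this set. So a pair $(K,u)$ contributes at most $\max_{v\in K\cap T_u}\gamma_v$ to $\mathcal C$, with an empty maximum read as 0. This maximum is at most $\theta|N(u)\cap K|$ plus the weight of the unabsorbed flags on $(K,u)$. Also,

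$$\sum_{K,u}|N(u)\cap K|=\sum_vt_v(d_v+1)\le2Q.$$

Using $q\le3k\ln q$, we obtain

$$\mathcal C\le2\theta Q+\mathcal V-\mathcal A\le\Big(1-\frac1k\Big)\mathcal V+\frac{16k\ln q}{r}\,Q.$$

Now apply (5), together with $1/c\le q\le2k$ and $r\ge\ell/2$:

$$\frac{\mathcal C}{\mathcal V}\le1-\frac1k+\frac{416e\,qk^2}{\beta cr}\le1-\frac1k+\frac{10^4k^4}{\beta\ell}.$$

Some nonempty $S_{u,\tau}$ has $\operatorname{cut}/\operatorname{vol}\le\mathcal C/\mathcal V$. By admissibility, this ratio is its conductance. □

### 4.2 Graphs with no better small cluster

We now show that clusters outside a single neighborhood do not help, as long as they remain small. Define

$$g(x)=\frac{1-x^\ell-(1-x)^\ell}{\ell},\qquad L_\ell(c)=\min\Big\{1-c,\ 1-\frac1k+\frac{g(\beta)}{k\beta}\Big\}.$$

The function $g$ is concave on $[0,1]$ and symmetric about $1/2$, with $g(0)=g(1)=0$ and $g'(0)=1$. It follows that $L_\ell$ is continuous: at $c=1/m$ with $m\ge2$, both one-sided limits equal $1-1/m$.

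**Theorem 4.5.** *For every $\ell\ge2$, $c\in(0,1)$, and $\varepsilon>0$, there are $\delta>0$ and arbitrarily large admissible graphs of bounded degree with $C_\ell\ge c$ such that:*

1. *every nonempty set $S$ with $|S|\le\delta|V|$ has $\phi(S)\ge L_\ell(c)-\varepsilon$;*
2. *every node $u$ has $\phi(N(u))\ge1-c-\varepsilon$.*

The second property shows that the trimming in Theorem 4.2 is necessary.

Our graphs are unions of large complete graphs that overlap sparsely. We arrange the overlaps using a standard fact about lifts. A *lift* replaces all vertices by sets of a common size, and each edge by a perfect matching between the corresponding sets.

**Lemma 4.6.** *For every bipartite graph $I_0$ and $\eta\in(0,1)$, there is $\delta_0>0$ with the following property. There are arbitrarily large lifts $I$ of $I_0$, of girth at least 8, in which every set of $j\le\delta_0|V(I)|$ vertices spans at most $(1+\eta)j$ edges.*

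*Proof.* Form a lift $I_1$ on $V(I_0)\times\mathbb F_2^{E(I_0)}$ by joining $(x,z)$ to $(y,z+\mathbf 1_{xy})$ for each edge $xy$. A cycle of $I_1$ projects to a closed non-backtracking walk that uses every edge an even number of times. The edges used contain a cycle of $I_0$, so the walk has length at least 8.

Let $n_1=|V(I_1)|$. Take a lift $I$ of $I_1$ with sets of size $M$ and independent uniform matchings. Its girth is still at least 8. For $j\le M/e$, any $m$ specified pairs within a set of $j$ vertices are all edges with probability at most $(2/M)^m$. Taking $m=\lceil(1+\eta)j\rceil$, the probability that some set of size $j$ violates the claim is at most

$$\Big(\frac{en_1M}{j}\Big)^j\Big(\frac{ej^2}{2m}\cdot\frac2M\Big)^m\le\Big[e^{2+\eta}n_1(j/M)^\eta\Big]^j.$$

If $\delta_0$ is small enough, this is at most $3^{-j}$ for all $j\le\delta_0n_1M$. These probabilities sum to less than 1. □

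*Proof of Theorem 4.5.* By continuity of $L_\ell$, we may increase $c$ slightly. It therefore suffices to treat rational $c$ and to achieve $C_\ell\ge c-\varepsilon$.

**Construction.** Choose a small $\eta>0$, and then a large integer $s$ such that $\beta s/k$ is an integer. Start with $q$ sets, called *blocks*. Put $(1-\beta)s$ nodes in all of them. For each block, put $\beta s/k$ further nodes in all the other blocks.

Apply Lemma 4.6 to the node–block incidence graph, and read the lift $I$ as a new system of nodes and blocks. Let $\mu_v$ be the number of blocks containing $v$. Each block has $\beta s$ nodes with $\mu_v=k$ and $(1-\beta)s$ nodes with $\mu_v=k+1$. So the average of $\mu_v$ over each block is $1/c$.

Join two nodes in $G$ when they share a block. Since $I$ has girth at least 8, two nodes share at most one block, and every triangle of $G$ lies in a block. Hence every clique lies in exactly one block. Degrees are at most $qs$ and every node lies in a clique, so $G$ is admissible once the lift is large.

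Each clique $K$ gives $\ell(s-\ell)$ full wedges and at most $s\sum_{v\in K}\mu_v$ wedges in total. The second quantity averages to $\ell s/c$. Thus $C_\ell\ge c(1-\ell/s)$.

**Small sets.** Let $0<|S|\le\delta_0|V|/(q+1)$. For each block $P$, put $x_P=|S\cap P|/s$, and let

$$X=\sum_Px_P=\frac1s\sum_{v\in S}\mu_v.$$

We have $\operatorname{vol}(S)=\ell\binom s\ell X$. Since $\binom{xs}{\ell}\le x^\ell\binom s\ell$, we also have $\operatorname{cut}(S)\ge\ell\binom s\ell\sum_Pg(x_P)$. With $h(x)=x-g(x)$, this gives

$$1-\phi(S)\le\frac1X\sum_Ph(x_P).\tag{6}$$

The function $h$ is convex, with $h(0)=h'(0)=0$ and $h(1)=1$. Since $h''\le2r$, it satisfies $h(x)\le\ell x^2$. Put

$$\kappa=1-L_\ell(c)=\max\{c,\ h(\beta)/(k\beta)\}\le1.$$

The inequality $h(x)\le\kappa\,(kx+(x-\beta)_+)$ holds at $x=0,\beta,1$, and hence on $[0,1]$ by convexity. Only $\beta s$ nodes of a block have $\mu_v=k$, so

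$$h(x_P)\le\frac\kappa s\sum_{v\in S\cap P}\mu_v.\tag{7}$$

Call $P$ *heavy* if $x_P>\eta$. There are $b\le X/\eta$ heavy blocks, and the other blocks contribute at most $\ell\eta X$ to the sum in (6).

Let $S'$ be the set of nodes of $S$ that lie in a heavy block. As $|S'|+b\le(q+1)|S|$, Lemma 4.6 allows at most $(1+\eta)(|S'|+b)$ incidences between $S'$ and the heavy blocks. After we count one incidence for each node of $S'$, at most $\eta|S|+2b$ remain. Summing (7) and using $|S|\le sX$, we get

$$\sum_{P\text{ heavy}}h(x_P)\le\kappa X+\frac qs(\eta|S|+2b)\le\Big(\kappa+q\eta+\frac{2q}{\eta s}\Big)X.$$

Therefore $\phi(S)\ge L_\ell(c)-(\ell+q)\eta-2q/(\eta s)$. This proves the first property.

**Neighborhoods.** The set $S=N(u)$ contains $\mu_u$ blocks and meets every other block in at most one node. Hence $\sum_Ph(x_P)\le\mu_u+\ell X/s$ and $X\ge\mu_u(1/c-q/s)$. For large $s$, (6) gives the second property. □

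We can now combine the two bounds.

*Proof of Theorem 4.1.* We have $(1-c)-(1-1/k)=c(1-\beta)/k$. So (2) and Theorem 4.2 give the upper bound. The lower bound is trivial for $c=1$.

For $c<1$, Theorem 4.5 gives $\psi_\ell(c)\ge L_\ell(c)$, because its neighborhoods have bounded size. Now $g(1/\ell)\ge(1-\frac14-\frac1e)/\ell\ge1/(3\ell)$. Concavity and symmetry give

$$g(\beta)\ge\tfrac13\min\{\beta,1-\beta,1/\ell\}\ge\beta\Delta/3.$$

Since $c\ge1/(2k)$,

$$L_\ell(c)-\Big(1-\frac1k\Big)=\min\Big\{\frac{c(1-\beta)}k,\ \frac{g(\beta)}{k\beta}\Big\}\ge\frac{\Delta}{3k^2}.\qquad\square$$

## 5 SMALL CLIQUES

We next find the first clique size at which the bound $1-c$ can be improved.

**Theorem 5.1.** *If $2\le\ell\le5$, then $\psi_\ell(c)=1-c$ for all $c\in(0,1]$. For each $\ell\ge6$, there is $c_0<1$ such that $\psi_\ell(c)<1-c$ for all $c\in(c_0,1)$.*

### 5.1 Cliques with at most five nodes

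Since $L_\ell(c)\le\psi_\ell(c)\le1-c$, it suffices to show that $L_\ell(c)=1-c$. This is equivalent to $g(\beta)\ge cy$, where $y=\beta(1-\beta)$. For $\ell=2,3,4,5$, the value of $g(\beta)$ is, respectively,

$$y,\qquad y,\qquad y-y^2/2,\qquad y-y^2.$$

So we need only $1-y\ge c$. This follows from $c\le1/(2-\beta)$ and the identity $(1-y)(2-\beta)=1+(1-\beta)^3$. □

### 5.2 Cliques with at least six nodes

Fix $\ell\ge6$ and $c\in(2/3,1)$, and put $\lambda=1-c$. Suppose that $\psi_\ell(c)=\lambda$. Take a sequence of admissible graphs with $C_\ell\ge c$ and $\Phi(G)\to\lambda$. All asymptotic notation in the first three steps refers to this sequence. We show that a typical $H_v$ is close to one or two complete graphs, and then trim the nodes of the second kind.

For a uniform flag $(K,v,u)$, inequality (2) forces

$$\mathbb P[u\in K]=o(1),\qquad\mathbb P[1<J<\ell]=o(1),\qquad\mathbb P[\text{full}]=c+o(1).\tag{8}$$

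Suppose that we remove a set $R_u$ from each $N(u)$. Call a flag *removed* if $v\in R_u$, and *kept* otherwise. Call it *split* if it is full and $K$ meets both $R_u$ and its complement.

If $N(u)\setminus R_u$ cuts $K$, then $(K,u)$ gives either a kept flag that is not full, or ℓ split flags. Summing $\operatorname{cut}\ge\Phi(G)\operatorname{vol}$ over the trimmed sets yields

$$\lambda\,\mathbb P[\text{kept}]\le\mathbb P[\text{kept, not full}]+\mathbb P[\text{split}]/\ell+o(1).\tag{9}$$

**Step 1: Weak neighbors are rare.** Let $p(u,v)$ be the fraction of cliques at $v$ that lie in $N(u)$. Fix $\varepsilon>0$ and take $R_u=\{v\in N(u):t_v>0,\ p(u,v)\le c/2-\varepsilon\}$.

Among the ℓ flags of a split pair $(K,u)$, at least one is removed. So $\mathbb P[\text{split}]/\ell\le\mathbb P[\text{removed, full}]$. Rearranging (9) with (8) gives

$$c\,\mathbb P[\text{removed}]\le2\,\mathbb P[\text{removed, full}]+o(1)\le(c-2\varepsilon)\,\mathbb P[\text{removed}]+o(1).$$

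Thus $\mathbb P[p(u,v)\le c/2-\varepsilon]=o(1)$ for every fixed $\varepsilon$.

Let $\varepsilon$ now tend to zero slowly. Call $v$ *typical* if, conditional on $v$, each of the events

$$u\in K,\qquad 1<J<\ell,\qquad p(u,v)\le c/2-\varepsilon$$

has probability at most $\varepsilon$. By Markov's inequality, $v$ is typical with probability $1-o(1)$.

**Step 2: The structure at a typical node.**

**Lemma 5.2.** *Uniformly over typical $v$, we have $d_v\to\infty$, and changing $o(d_v^2)$ pairs turns $H_v$ into a disjoint union of at most two complete graphs. Moreover, $\mathbb P[\mathrm{full}\mid v]$ is either $1-o(1)$ or at most $(1+\lambda^2)/2+o(1)$.*

*Proof.* Write $d=d_v$. Since $\mathbb P[u\in K\mid v]=\ell/(d+1)$, we have $d\to\infty$. Typicality gives $C_\ell(v)\ge c/2-o(1)$, so $t_v=\Theta(d^r)$ by (3).

Call a pair $(B,w)$ in $H_v$ *mixed* if $B$ is an $r$-clique and $w\notin B$ has both a neighbor and a non-neighbor in $B$. Mixed pairs are flags with $1<J<\ell$, so there are $o(d^{r+1})$ of them.

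Consider an induced path $a,b,a'$ in $H_v$ with $p(b,v)\ge1/3$. There are $\Omega(d^r)$ cliques of size $r$ in $H_v$ that lie in $N(b)$. Hence there are $\Omega(d^{r-1})$ sets $A$ of size $r-1$, disjoint from the path, for which $A\cup\{b\}$ is complete.

If $a$ is not adjacent to all of $A$, then $(A\cup\{b\},a)$ is mixed. Otherwise, for any $x\in A$, the pair $((A\setminus\{x\})\cup\{a,b\},a')$ is mixed. In both cases $A\cup\{a,b,a'\}$ contains a mixed pair. Only $o(d^{r+2})$ sets of size $r+2$ do so, and each arises from $O(1)$ choices. So there are $o(d^3)$ such paths. By typicality, there are also only $o(d^3)$ paths with $p(b,v)<1/3$.

The induced removal lemma [1] says that a graph on $d$ nodes with $o(d^3)$ induced three-node paths can be made free of them by changing $o(d^2)$ pairs. The resulting graph is a disjoint union of complete graphs. Let their sizes be $x_id$, and put $p_i=x_i^r/\sum_jx_j^r$.

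The changes affect $o(d^r)$ sets of size $r$ and $o(d^{r+1})$ sets of size $r+1$. Thus, with $o(d)$ exceptions in total, a node $w$ in part $i$ has $p(w,v)=p_i+o(1)$. All but $o(d)$ nodes therefore lie in parts with $p_i\ge c/2-o(1)>1/3$. There are at most two such parts, and we move the remaining nodes into one of them.

If there is one part, then $\mathbb P[\text{full}\mid v]=1-o(1)$. If there are two, with $x_1\ge x_2$, then $0\le x_1-x_2\le p_1-p_2\le\lambda+o(1)$. In that case,

$$\mathbb P[\text{full}\mid v]=x_1p_1+x_2p_2+o(1)=\frac{1+(x_1-x_2)(p_1-p_2)}2+o(1)\le\frac{1+\lambda^2}2+o(1).\qquad\square$$

**Step 3: Trimming nodes with two parts.** Let $R=\{v:t_v>0,\ \mathbb P[\text{full}\mid v]\le3/4\}$, and take $R_u=R\cap N(u)$. Pass to a subsequence along which $\mathbb P[v\in R\mid\text{full}]$ converges to some $z$. Lemma 5.2 gives

$$\mathbb P[\text{kept, not full}]=o(1),\qquad\mathbb P[\text{removed, full}]\le\frac{1+\lambda^2}{1-\lambda^2}\,\mathbb P[\text{not full}]+o(1).$$

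Consequently,

$$z\le z^*:=\frac{\lambda(1+\lambda^2)}{(1-\lambda)(1-\lambda^2)}<1.$$

To bound the split probability, condition on the flag being full and on $u\notin K$. Then $K\cup\{u\}$ is a uniform $(\ell+1)$-clique, and $u$ has the same distribution as $v$. So $u$ is typical with probability $1-o(1)$.

Given a typical $u$, the clique $K$ is uniform among the ℓ-cliques of $H_u$. The modified graph in Lemma 5.2 has $\Theta(d_u^\ell)$ cliques, and the changes affect only $o(d_u^\ell)$ sets of size ℓ. Up to total variation distance $o(1)$, we can therefore generate $K$ by choosing a random part and sampling ℓ independent uniform nodes from it.

Let $\xi$ be the fraction of that part lying in $R$. Averaging over $u$ and the part gives $\mathbb E[\xi]=z+o(1)$. By concavity,

$$\mathbb P[\text{split}\mid\text{full}]=\ell\,\mathbb E[g(\xi)]+o(1)\le\ell g(z)+o(1).$$

Since $\mathbb P[\text{kept}]\ge c(1-z)-o(1)$, inequality (9) gives $\lambda(1-z)\le g(z)$.

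**Step 4: The contradiction.** The ratio $g(x)/(1-x)$ is nondecreasing, because $g$ is concave and $g(1)=0$. Hence $\lambda\le g(z^*)/(1-z^*)$. For fixed ℓ and small $x$ and $\lambda$,

$$\frac{g(x)}{1-x}=x-\frac{\ell-3}2x^2+O(x^3),\qquad z^*=\lambda+\lambda^2+O(\lambda^3).$$

We conclude that

$$\lambda\le\lambda-\frac{\ell-5}{2}\lambda^2+O(\lambda^3).$$

For $\ell\ge6$, this is false for all sufficiently small $\lambda>0$. This completes the proof of Theorem 5.1. □

## 6 DISCUSSION

For admissible graphs and cliques of up to five nodes, whole neighborhoods already achieve the best worst-case guarantee that the clustering coefficient offers for small clusters. From six nodes on, trimming can help, and for large cliques the guarantee approaches a step function of the coefficient. We do not claim that MAPPR itself attains this guarantee.

The restriction to small sets in Theorem 4.5 is necessary. In those graphs a random half of the nodes has conductance at most $2/\ell+o(1)$, since it contains about half of each clique. The question is when a set as small as a neighborhood must reach this order. For fixed $c$, Theorem 4.1 shows that this happens exactly when $c>1/2$.

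Two questions remain open. The bounds of Theorem 4.1 differ by a factor polynomial in $k$, and we have not optimized the constants. Also, for fixed $\ell\ge6$, we do not know the exact value of $\psi_\ell(c)$ where it falls below $1-c$.
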